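# The Cost of Not Knowing the Behavior Policy in Batch State-Value Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy temporal difference (TD) learning of state values normally uses the action probabilities of the behavior policy. Policy sampling error corrected TD(0) (PSEC-TD(0)) avoids this requirement by estimating the probabilities from the batch. This paper determines how much accuracy any algorithm must give up when they are unavailable. Consider $n$ transitions, $S$ states, an evaluation policy that uses $K$ actions per state, and a Bellman-complete value class of complexity $d$. For fixed $K$, we show that the minimax mean squared value error rises from order $d/n$ to order $d^{1/K}S^{1-1/K}/n$. Count-based PSEC-TD(0) can have the tabular error $S/n$ even with one feature, but a simple modification attains the optimal rate up to a logarithm. We also determine the minimax rate when the behavior policy is known to any given accuracy. That rate passes through $K$ regimes, and one algorithm adapts to all of them.

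## 1. Introduction

Many reinforcement learning (RL) algorithms estimate the state-value function of one policy from data collected by another. With function approximation, the hope is that the amount of data needed depends on the number of features and not on the number of states. Off-policy TD methods pursue this goal with importance sampling, which requires the behavior policy's action probabilities (Precup et al., 2000).

Pavse et al. (2020) introduced PSEC-TD(0), which replaces these probabilities with maximum-likelihood estimates. They note that it therefore applies when the behavior policy is unknown. We ask how much of the benefit of function approximation survives in that case.

Suppose, for example, that all states have the same value and that the evaluation policy chooses uniformly among four actions. With known behavior probabilities, every transition gives an unbiased estimate of the one-step target. Without them, we can still form an unbiased estimate at any state where all four actions were tried. Among $S$ equally likely states, the first such state appears after about $S^{3/4}$ transitions, when most states are still unvisited. We show that these few states suffice for learning, and that no algorithm learns accurately from fewer transitions.

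This paper makes four contributions:

1. It shows that count-based PSEC-TD(0) can gain nothing from function approximation.
2. It introduces full-group PSEC, which has error $d^{1/K}S^{1-1/K}/n$, up to a logarithm, with $d$ linear features.
3. It introduces multi-order PSEC, which also exploits approximate knowledge of the behavior policy.
4. It proves matching lower bounds, which determine the minimax rate jointly in $n$, $S$, $d$ and the accuracy of that knowledge.

## 2. Background

### 2.1 Notation and Definitions

We consider a Markov decision process (MDP) with a set $\mathcal S$ of $S$ non-terminal states, finitely many actions, random rewards in $[-1,1]$, and discount factor $\gamma<1$. Let $V=1/(1-\gamma)$. All value functions are zero at terminal states.

In state $s$, the evaluation policy $\pi_e$ is supported on a set $\mathcal A_s$ of $K$ actions. Its value function $v$ is the fixed point of
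$$(Tf)(s)=\mathbf E_{\pi_e}[r+\gamma f(s')\mid s].$$

The learner knows $\pi_e$ and a *nominal* policy $\pi_0$, but not the behavior policy $\pi_b$. For instance, $\pi_0$ may be a model fitted to other data. We assume that, for all $s$ and $a\in\mathcal A_s$,
$$\pi_e(a|s),\ \pi_0(a|s)\ge 2p,\qquad \pi_b(a|s)\ge p,\qquad |\pi_b(a|s)-\pi_0(a|s)|\le\delta, \tag{1}$$
where $p>0$ and $\delta\in[0,1]$. The relevant behavior probabilities are known when $\delta=0$. The nominal policy carries no information when $\delta=1$. We set $0^0=1$.

### 2.2 Batch Value Prediction

The batch consists of $n\ge K$ independent transitions $(s,a,r,s')$, with $s\sim\mu$ and $a\sim\pi_b(\cdot|s)$. Let $d_{\pi_e}$ be the normalized expected visit counts of an episode under $\pi_e$, or a stationary distribution in a continuing task. The mean squared value error of $f$ is
$$\operatorname{MSVE}(f)=\sum_s d_{\pi_e}(s)\,(f(s)-v(s))^2 .$$
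We assume the coverage condition $d_{\pi_e}\le\kappa\mu$. Throughout, $c$ and $C$ denote positive constants that depend only on $K,p,\gamma,\kappa$ and may change from line to line.

**Definition 1 (Completeness).** A class $\mathcal F$ of functions $\mathcal S\to[-V,V]$ is *$\eta$-complete* if every $f\in\mathcal F$ has some $g\in\mathcal F$ with $\|Tf-g\|_\infty\le\eta$, and some $f^*\in\mathcal F$ has $\|Tf^*-f^*\|_\infty\le\eta$. It is *complete* if this holds with $\eta=0$. Features $\boldsymbol x:\mathcal S\to\mathbb R^d$ are complete if $T$ maps their span into itself.

For complete features, the class $\mathcal F_{\boldsymbol x}$ of linear functions bounded by $V$ is complete. By the usual volume bound, it has a sup-norm $1/n$-net of size at most $(3Vn)^d$. This net is $(2/n)$-complete.

**Definition 2 (Minimax Error).** For an integer $d\ge1$, let
$$\mathcal M(n,S,d,\delta)=\sup_{|\mathcal F|\le 2^d}\ \inf_{\hat v}\ \sup\ \mathbf E\operatorname{MSVE}(\hat v).$$
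The algorithm $\hat v$ is given $\mathcal F$. The inner supremum is over all MDPs, $\mu$ and $\pi_b$ that satisfy (1) and coverage and for which $\mathcal F$ is complete.

### 2.3 Batch Linear PSEC-TD(0)

Let $\hat\pi(a|s)$ be the empirical frequency of $a$ in $s$, and let $\hat\rho=\pi_e(a|s)/\hat\pi(a|s)$. Pavse et al. (2020) study two variants. With $f=\boldsymbol w^T\boldsymbol x$ and sums over the batch, their fixed points solve
$$\sum\big[\hat\rho\,(r+\gamma f(s'))-f(s)\big]\boldsymbol x(s)=0 \qquad\text{(PSEC-TD-Estimate)},$$
$$\sum\hat\rho\,\big[r+\gamma f(s')-f(s)\big]\boldsymbol x(s)=0 \qquad\text{(PSEC-TD)}.$$

## 3. Error of Batch Linear PSEC-TD(0)

The PSEC weight cannot restore an action that was never sampled in a state. When many states share a feature, the resulting errors can have the same sign in expectation, so averaging does not remove them. Appendix B proves the following.

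**Theorem 1 (PSEC-TD(0) Lower Bound).** *Let $S\ge3$, and let $\pi_e$ and $\pi_b$ not depend on the state. Suppose that the behavior probabilities of two actions used by $\pi_e$ differ by $\alpha>0$. There is a problem with one complete feature on which the fixed points of both variants satisfy*
$$\mathbf E\operatorname{MSVE}\ge c\,\alpha^2\min\{1,S/n\}.$$

This is the order of error of a tabular method. The result holds both on-policy and off-policy, and it motivates the algorithms below.

## 4. Batch PSEC on Groups of Transitions

Let $N_s$ be the number of transitions from $s$. For each $k\le K$, split these transitions, in order of appearance, into $\lfloor N_s/k\rfloor$ groups of size $k$. Let $\mathcal G_k$ be the set of these groups over all states. A group $G$ has a state $s_G$ and members $(a_i,r_i,s_i')_{i\le k}$. A group in $\mathcal G_K$ is *full* if it contains every action of $\mathcal A_{s_G}$.

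### 4.1 Full-Group PSEC

Within a full group the empirical policy is uniform, so the PSEC weight is $K\pi_e(a|s)$. The group's average PSEC target is
$$y_G^f=\sum_{i=1}^K\pi_e(a_i|s_G)\,\big(r_i+\gamma f(s_i')\big).$$
It has mean $(Tf)(s_G)$ whatever $\pi_b$ is.

> **Algorithm 1: Full-group PSEC**
>
> 1. Keep only the full groups, and set $f_0=0$.
> 2. For $t=0,1,\dots$, choose $f_{t+1}\in\mathcal F_{\boldsymbol x}$ to minimize $\sum_{G\text{ full}}\big(f_{t+1}(s_G)-y_G^{f_t}\big)^2$.
> 3. Return $f_t$ once $t\ge(\log n)/(1-\gamma)$.

Each iteration is a convex quadratic program. Appendix C proves the following guarantee.

**Theorem 2 (Full-Group PSEC Upper Bound).** *With $d\le S$ complete features, Algorithm 1 satisfies*
$$\mathbf E\operatorname{MSVE}\le C\,\frac{d^{1/K}S^{1-1/K}}{n}\,\log(2n).$$

### 4.2 Extending PSEC to an Approximately Known Behavior Policy

Smaller groups are more plentiful than full groups, and they become useful when $\delta$ is small. Write $\Delta_i^f=r_i+\gamma f(s_i')-f(s)$, where $s=s_G$. For $G\in\mathcal G_k$ with $k<K$, define the *order-$k$ TD error*
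$$Y_G^f=\Delta_1^f\,\frac{\pi_e(a_1|s)}{\pi_0(a_1|s)}\sum_{j=1}^k\prod_{i=2}^j\left(1-\frac{\mathbf 1\{a_i=a_1\}}{\pi_0(a_1|s)}\right),$$
taken to be zero if $a_1\notin\mathcal A_s$. For $k=1$ this is the usual off-policy TD error under $\pi_0$. Each further member of the group reduces the bias by a factor of order $\delta$. For $G\in\mathcal G_K$, define
$$Y_G^f=p^{-K}\,\mathbf 1\{G\text{ full}\}\,\big(y_G^f-f(s)\big).$$
In all cases $|Y_G^f|\le B:=2VKp^{-K}$.

We use order $k$ only to detect Bellman errors that exceed its bias. Let $\mathcal F$ be finite and $\eta$-complete, and put
$$\beta_k=2V(\delta/p)^k\ \ (k<K),\qquad \beta_K=0,\qquad \tau_k=4(\beta_k+p^{-K}\eta).$$
Let $\mathcal H_k(f)$ be the set of functions $(g-f)\mathbf 1\{|g-f|>\tau\}$ with $g\in\mathcal F$ and $\tau\ge\tau_k$. This truncation is the disagreement filter of Amortila et al. (2024).

> **Algorithm 2: Multi-order PSEC**
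>
> Return an $f\in\mathcal F$ that minimizes
> $$L_\delta(f)=\max_{k\le K}\ \max_{h\in\mathcal H_k(f)}\ \sum_{G\in\mathcal G_k}\Big[h(s_G)Y_G^f-\tfrac12h(s_G)^2\Big].$$

The error of Algorithm 2 is governed by how much squared error can go undetected at each order.

**Definition 3 (Undetectable Error).** Let $\lambda_s=n\mu(s)$ and $m_k(s)=\min\{\lambda_s,\lambda_s^k\}$. Define
$$R_k(\mu,D)=\max\Big\{\sum_s\mu(s)u(s):\ 0\le u\le\delta^{2(k-1)},\ \sum_s m_k(s)u(s)\le D\Big\},$$
and let $R(\mu,D)=\max_{k\le K}R_k(\mu,D)$.

Up to constants, $m_k(s)$ is the expected number of groups of size $k$ at $s$. Appendix D proves the next result.

**Theorem 3 (Multi-Order PSEC Upper Bound).** *Algorithm 2 satisfies*
$$\mathbf E\operatorname{MSVE}\le C\big[R(\mu,1+\log|\mathcal F|)+\eta^2\big].$$
*If $\delta$ is unknown, fix $\zeta\in(0,1)$ and let $\Lambda=\log(3K|\mathcal F|^2/\zeta)$. Run Algorithm 2 with the smallest $\delta'\in[0,1]$ such that $\min_fL_{\delta'}(f)\le4B^2\Lambda$, or with $\delta'=1$ if there is none. With probability at least $1-\zeta$, the result has $\operatorname{MSVE}\le C[R(\mu,\Lambda)+\eta^2]$, where $R$ is evaluated at the true $\delta$.*

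## 5. Limits on Data Efficiency

We now show that Theorem 3 cannot be improved. This holds separately for every state distribution without large atoms. The proof is in Appendix E.

**Theorem 4 (Lower Bound for All Algorithms).** *Let $\max_s\mu(s)\le1/d$. There are $d$ features, and a class $\mathcal F$ of at most $2^d$ functions in their span, with the following property. Every algorithm, even one that knows $\mu$ and $\delta$, has*
$$\mathbf E\operatorname{MSVE}\ge c\,R(\mu,d)$$
*on some problem with one-step episodes for which both $\mathcal F$ and the features are complete.*

The proof constructs states whose values differ by order $\delta^{k-1}$, although any $k-1$ visits to them have exactly the same distribution. Maximizing over $\mu$, as we do in Appendix F, gives our main result.

**Theorem 5 (Minimax Rate).** *For $1\le d\le S/2$, $n\ge K$ and $\delta\in[0,1]$, we have $c\,\Phi\le\mathcal M(n,S,d,\delta)\le C\,\Phi$, where*
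$$\Phi=\max_{1\le k\le K}\ \min\left\{\delta^{2(k-1)},\ \frac{d^{1/k}\big(S\delta^{2(k-1)}\big)^{1-1/k}}{n}\right\}.$$
*In particular,*
$$\Phi=\min\Big\{1,\frac dn\Big\}\ \text{ if }\delta=0,\qquad \Phi=\min\Big\{1,\frac{d^{1/K}S^{1-1/K}}{n}\Big\}\ \text{ if }\delta=1 .$$
*With $d$ complete linear features in place of $\mathcal F$, the minimax error lies between $c\,\Phi$ and $C\,\Phi\log(2n)$.*

**Unknown behavior policy.** The effective number of parameters is a weighted geometric mean of $d$ and $S$. It is $d$ for a deterministic evaluation policy and $\sqrt{dS}$ for two actions.

**Small batches.** Let $\mu$ be uniform, $d,n\le S$ and $\delta=1$. Then $R(\mu,d)=\min\{1,dS^{K-1}/n^K\}$. Learning therefore begins at $n$ of order $d^{1/K}S^{1-1/K}$, after which the error falls as $n^{-K}$ until $n$ reaches $S$.

**Approximately known behavior policy.** For $n\ge S$, the maximizing order changes from $k-1$ to $k$ at $\delta=(d/S)^{1/(2(k^2-k-1))}$. With four actions, as in the Gridworld of Pavse et al. (2020), the regimes are as follows.

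| Accuracy $\delta$ of the nominal policy | $n\Phi$ |
|---|---|
| $0$ to $(d/S)^{1/2}$ | $d$ |
| $(d/S)^{1/2}$ to $(d/S)^{1/10}$ | $\delta\,d^{1/2}S^{1/2}$ |
| $(d/S)^{1/10}$ to $(d/S)^{1/22}$ | $\delta^{8/3}d^{1/3}S^{2/3}$ |
| $(d/S)^{1/22}$ to $1$ | $\delta^{9/2}d^{1/4}S^{3/4}$ |

## 6. Related Work

Our results connect to work on estimated behavior policies, on batch RL with function approximation, and on causal inference.

Importance sampling with an estimated behavior policy has been studied for bandits (Li et al., 2015; Ma et al., 2022), for returns (Hanna et al., 2019), and for state values (Pavse et al., 2020). The analysis of Pavse et al. assumes linearly independent state features, so it does not address generalization across states. They observe that their two variants agree once every action has been sampled in every visited state. Algorithm 1 enforces this condition by discarding data.

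For complete *action-value* classes, batch RL has guarantees that involve neither $S$ nor knowledge of $\pi_b$ (Chen & Jiang, 2019; Duan & Wang, 2020). For state-value classes, Uehara et al. (2021, Section 8.1) give guarantees with known $\pi_b$ and note that their theorem does not carry over to a plug-in estimate. Theorem 5 shows that the obstacle applies to every estimator and determines its size. The lower bounds of Foster et al. (2022) also grow with $S$, but they rely on a failure of completeness.

The closest result we know is that of Zeng et al. (2024), who estimate the effect of a binary treatment with a covariate that has $S$ categories. In general this requires about $S/\log S$ samples (see also Tan & Syrgkanis, 2026). If the effect is the same in all categories, their estimator has squared error $O(S/n^2+1/n)$. That bound is the counterpart of our upper bound for $K=2$, $d=1$, $\delta=1$ and uniform $\mu$. We treat every $K$, $d$ and $\delta$, allow bootstrapping and arbitrary value classes, and prove matching lower bounds. Kennedy et al. (2024) and Liu & Neykov (2026) study minimax rates for conditional effects of a binary treatment under smoothness assumptions.

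Several of our tools are borrowed. The order-$k$ error follows the idea of higher-order bias correction (Robins et al., 2008). Filtering by disagreement, including adaptation to an unknown bias, is due to Amortila et al. (2024). Appendix C follows the standard analysis of fitted value iteration (Munos & Szepesvári, 2008). The lower bound combines Assouad's method with moment matching (see Wu & Yang, 2016). The exponent $1-1/K$ is that of the birthday problem for $K$-fold collisions (Suzuki et al., 2006).

## 7. Summary and Discussion

When the behavior policy is unknown, a state-value class of complexity $d$ behaves like one of complexity $d^{1/K}S^{1-1/K}$. Count-based PSEC-TD(0) can miss this rate by a polynomial factor, while PSEC restricted to full groups attains it up to a logarithm. For $n\ge S$, the known-policy rate is recovered exactly when the nominal probabilities are accurate to order $\sqrt{d/S}$.

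The analysis has limitations. We treat $K,p,\gamma,\kappa$ as fixed, and our constants deteriorate quickly with $K$. The upper bounds assume independent transitions and at least approximate completeness. A logarithmic gap remains for linear features, and Algorithm 2 is not computationally efficient.

Natural next steps are to determine the rate when $K$ grows with $S$, to use all transitions of long episodes, and to replace completeness by the assumption $v\in\mathcal F$.

## A. Notation and Preliminaries for Proofs

Write $\|f\|_\mu^2=\sum_s\mu(s)f(s)^2$, and let $\|\cdot\|_{\pi_e}$ be the corresponding norm for $d_{\pi_e}$. The transition matrix $P$ of $\pi_e$ on $\mathcal S$ satisfies $d_{\pi_e}^TP\le d_{\pi_e}^T$. By Jensen's inequality, $T$ is therefore a $\gamma$-contraction in $\|\cdot\|_{\pi_e}$. Hence
$$\operatorname{MSVE}(f)\le\kappa V^2\|Tf-f\|_\mu^2. \tag{2}$$

Rescaling $u$ in Definition 3 gives
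$$R(\mu,tD)\le t\,R(\mu,D)\qquad(t\ge1). \tag{3}$$

If $0\le u\le b$ and $\sum_sm_k(s)u(s)\le D$, then
$$n\sum_s\mu(s)u(s)\le D+D^{1/k}(Sb)^{1-1/k}. \tag{4}$$
Indeed, states with $\lambda_s>1$ contribute at most $D$. On the other states, Hölder's inequality gives $\sum\lambda_su(s)\le(\sum\lambda_s^ku(s))^{1/k}(\sum u(s))^{1-1/k}$.

**Lemma 1.** *Let $Y_i\in[-M,M]$ be independent and let $h_i$ be constants. With probability at least $1-e^{-\Lambda}$, for all $j$,*
$$\sum_{i\le j}h_i(Y_i-\mathbf EY_i)\le\frac18\sum_{i\le j}h_i^2+4M^2\Lambda .$$

*Proof.* By Hoeffding's lemma, the process $\exp\big(\frac1{4M^2}\sum_{i\le j}[h_i(Y_i-\mathbf EY_i)-h_i^2/8]\big)$ is a nonnegative supermartingale that starts at 1. By Ville's maximal inequality, it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. ∎

**Lemma 2.** *Fix $k\le K$ and $u:\mathcal S\to[0,1]$. With probability at least $1-e^{-\Lambda}$,*
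$$c\sum_sm_k(s)u(s)\le\sum_{G\in\mathcal G_k}u(s_G)+\Lambda .$$
*For $k=K$, the same holds with the sum restricted to full groups.*

*Proof.* Fix $s$ with $\mu(s)>0$, and let $\ell=\min\{\lfloor n/k\rfloor,\lceil1/\mu(s)\rceil\}$. Form $M=\lfloor n/(k\ell)\rfloor\ge\max\{1,n/(2k\ell)\}$ disjoint blocks of the batch, each made of $k$ runs of $\ell$ transitions. Call a block good if every one of its runs visits $s$. Blocks are good independently, with probability $q\ge(\min\{1,\ell\mu(s)\}/2)^k$.

If $\ell=\lceil1/\mu(s)\rceil$, then $\ell\le2/\mu(s)$ and $Mq\ge2^{-k}\lambda_s/(4k)$. Otherwise $n/(2k)\le\ell<1/\mu(s)$ and $Mq\ge(\lambda_s/(4k))^k$. In both cases $Mq\ge c\,m_k(s)$.

The count $\lfloor N_s/k\rfloor$ is at least the number of good blocks, and $1-e^{-u}\ge u/2$ on $[0,1]$. Thus
$$\mathbf Ee^{-u(s)\lfloor N_s/k\rfloor}\le e^{-Mq\,u(s)/2}\le e^{-c\,m_k(s)u(s)}.$$
Multinomial counts are negatively associated, so the expectation of a product of nonnegative nonincreasing functions of distinct counts is at most the product of the expectations (Joag-Dev & Proschan, 1983). Therefore
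$$\mathbf E\exp\Big(-\sum_{G\in\mathcal G_k}u(s_G)\Big)\le\exp\Big(-c\sum_sm_k(s)u(s)\Big), \tag{5}$$
and Markov's inequality gives the first claim.

Given the states of the batch, the groups in $\mathcal G_K$ are full independently, each with probability at least $p^K$. So the conditional mean of $e^{-u(s_G)\mathbf 1\{G\text{ full}\}}$ is at most $e^{-p^Ku(s_G)/2}$. Applying (5) to $p^Ku/2$ gives the second claim. ∎

## B. Proof of Theorem 1

Let all episodes last one step. Name the two actions so that $\pi_b(1)-\pi_b(2)=\alpha$. In every state, action 1 pays $\pi_e(2)$, action 2 pays $-\pi_e(1)$, and all other actions pay 0. Then $Tf=v=0$ for all $f$, so any feature is complete.

Let the feature be 1 on $S-1$ equally likely states of total probability $\theta=\min\{1,(S-1)/(2n)\}$, and 0 on the last state. Then $\operatorname{MSVE}=\theta w^2$. Let $N$ be the number of transitions from the first $S-1$ states, and let $Z$ be the number of those states visited exactly once. Summing over these transitions, put
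$$U=\sum\hat\rho\,r=\pi_e(1)\pi_e(2)\sum_sN_s\big(\mathbf 1\{1\text{ tried in }s\}-\mathbf 1\{2\text{ tried in }s\}\big).$$
The two fixed-point equations are $wN=U$ and $w\sum\hat\rho=U$. Since $0\le\sum\hat\rho\le N$, both give $|w|\ge U/N$ when $N\ge1$.

Given the states, the mean of $U$ is
$$\pi_e(1)\pi_e(2)\sum_sN_s\big[(1-\pi_b(2))^{N_s}-(1-\pi_b(1))^{N_s}\big]\ge4p^2\alpha Z .$$
For $N\ge1$ we have $\mathbf E[Z/N\mid N]=(1-\frac1{S-1})^{N-1}\ge1-\frac N{S-1}$. Because $1\le\mathbf EN\le(S-1)/2$,
$$\mathbf E|w|\ge4p^2\alpha\Big(\Pr(N\ge1)-\frac{\mathbf EN}{S-1}\Big)\ge4p^2\alpha\Big(\frac12-\frac1e\Big).$$
The claim follows from $\mathbf Ew^2\ge(\mathbf E|w|)^2$. ∎

## C. Proof of Theorem 2

Let $\mathcal N$ be the $1/n$-net of $\mathcal F_{\boldsymbol x}$ from Section 2.2, and let $\Lambda=\log(2|\mathcal N|^2/\zeta)$ for $\zeta\in(0,1)$. Sums over $G$ run over full groups. Given all states and actions, the targets $y_G^f$ are independent, bounded by $V$, and have means $(Tf)(s_G)$.

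Write $e=g-Tf$. By Lemmas 1 and 2, with probability at least $1-\zeta$, all $f,g\in\mathcal N$ satisfy
$$\sum_Ge(s_G)\big(y_G^f-(Tf)(s_G)\big)\le\frac18\sum_Ge(s_G)^2+C\Lambda,$$
$$c\sum_sm_K(s)e(s)^2\le\sum_Ge(s_G)^2+C\Lambda .$$
There are at most $n$ groups, and $\sum_sm_K(s)\le n$. Moving $f$ and $g$ by $1/n$ therefore changes each side by at most $C$. So both inequalities hold for all $f,g\in\mathcal F_{\boldsymbol x}$, with a larger $C$.

Let $e_t=f_{t+1}-Tf_t$. Since $Tf_t\in\mathcal F_{\boldsymbol x}$, the optimality of $f_{t+1}$ gives
$$\sum_Ge_t(s_G)^2\le2\sum_Ge_t(s_G)\big(y_G^{f_t}-(Tf_t)(s_G)\big).$$
Together, the three inequalities give $\sum_sm_K(s)e_t(s)^2\le C\Lambda$. By (4) with $b=4V^2$,
$$\|e_t\|_\mu^2\le C\big(\Lambda+\Lambda^{1/K}S^{1-1/K}\big)/n\quad\text{for all }t .$$

Contraction gives $\|f_{t+1}-v\|_{\pi_e}\le\gamma\|f_t-v\|_{\pi_e}+\sqrt\kappa\,\|e_t\|_\mu$, and $\gamma^t\le1/n$ at termination. So the returned function has MSVE at most $C(\Lambda+\Lambda^{1/K}S^{1-1/K})/n$. Finally, use $\Lambda\le Cd\log(2n)+\log(1/\zeta)$ and $d\le S$, and integrate over $\zeta$. ∎

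## D. Proof of Theorem 3

### D.1 Bias of the Order-$k$ TD Error

Given the states of the batch, the variables $(Y_G^f)_{G\in\mathcal G_k}$ are independent. Let $\bar Y_G^f$ denote their conditional means. We claim that
$$\big|\bar Y_G^f-\omega_G\,(Tf-f)(s_G)\big|\le\beta_k\quad\text{for some }\omega_G\in[1,p^{-K}]. \tag{6}$$

For $k=K$, take $\omega_G=p^{-K}\Pr(G\text{ full}\mid s_G)$, which makes the left side zero.

For $k<K$, suppress the state. For $a\in\mathcal A_s$, put $\chi_a=1-\pi_b(a)/\pi_0(a)$ and $\bar\Delta_a=\mathbf E[\Delta_1^f\mid a_1=a]$. Given the first member of the group, the factors in each product are independent with mean $\chi_{a_1}$. Hence
$$\bar Y_G^f=\sum_{a\in\mathcal A_s}\pi_e(a)(1-\chi_a)\sum_{j=1}^k\chi_a^{j-1}\bar\Delta_a=\sum_{a\in\mathcal A_s}\pi_e(a)(1-\chi_a^k)\bar\Delta_a .$$
Since $|\chi_a|\le\delta/p$ and $|\bar\Delta_a|\le2V$, (6) holds with $\omega_G=1$.

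### D.2 A High-Probability Event

For each $f\in\mathcal F$, fix $g_f\in\mathcal F$ with $\|Tf-g_f\|_\infty\le\eta$. Put $e_f=g_f-f$ and $h_{f,k}=e_f\mathbf 1\{|e_f|>\tau_k\}$. Let $\Lambda=\log(3K|\mathcal F|^2/\zeta)$. With probability at least $1-\zeta$, the following hold for all $f$, all $k$ and all $h\in\mathcal H_k(f)$:
$$\Big|\sum_{G\in\mathcal G_k}h(s_G)(Y_G^f-\bar Y_G^f)\Big|\le\frac18\sum_{G\in\mathcal G_k}h(s_G)^2+4B^2\Lambda, \tag{7}$$
$$c\sum_sm_k(s)h_{f,k}(s)^2\le\sum_{G\in\mathcal G_k}h_{f,k}(s_G)^2+4V^2\Lambda. \tag{8}$$

For (7), fix $f,g,k$, condition on the states, and order the groups by decreasing $|g-f|(s_G)$. Each threshold $\tau$ selects an initial segment, so Lemma 1 covers all thresholds at once. Inequality (8) is Lemma 2 with $u=h_{f,k}^2/(4V^2)$. Counting both signs in (7), there are at most $3K|\mathcal F|^2$ events, and each fails with probability at most $e^{-\Lambda}$.

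### D.3 From the Score to the Value Error

Assume (7) and (8). By (6) and Definition 1, $|\bar Y_G^{f^*}|\le\tau_k/4$. Every nonzero value of an $h\in\mathcal H_k(f^*)$ exceeds $\tau_k$ in absolute value, so $h(s_G)\bar Y_G^{f^*}\le h(s_G)^2/4$. Then (7) gives
$$L_\delta(f^*)\le4B^2\Lambda .$$

Now let $f$ be any member of $\mathcal F$ with $L_\delta(f)\le4B^2\Lambda$, and let $h=h_{f,k}$. By (6), $|\bar Y_G^f-\omega_Ge_f(s_G)|\le\tau_k/4$. Since $\omega_G\ge1$, it follows that $h(s_G)\bar Y_G^f\ge\frac34h(s_G)^2$. Then (7) gives
$$L_\delta(f)\ge\frac18\sum_{G\in\mathcal G_k}h(s_G)^2-4B^2\Lambda .$$
Combining this with (8),
$$\sum_sm_k(s)h_{f,k}(s)^2\le C\Lambda\qquad\text{for every }k\le K. \tag{9}$$

Let $\mathcal S_k$ be the set of states for which $k$ is the smallest index with $|e_f(s)|>\tau_k$. A state in none of these sets has $|e_f(s)|\le\tau_K\le C\eta$. On $\mathcal S_k$ we have $|e_f|\le C(\delta^{k-1}+\eta)$. For $k\ge2$ this follows from $|e_f|\le\tau_{k-1}$, and for $k=1$ from $|e_f|\le2V$.

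Put $u_k=\min\{e_f^2,\delta^{2(k-1)}\}\mathbf 1_{\mathcal S_k}$. Then $e_f^2\le C(u_k+\eta^2)$ on $\mathcal S_k$. Also $u_k\le h_{f,k}^2$, so by (9), $u_k$ is feasible for $R_k(\mu,C\Lambda)$. Summing over $k$ and using (3) gives $\|e_f\|_\mu^2\le C[R(\mu,\Lambda)+\eta^2]$. Since $|Tf-f|\le|e_f|+\eta$, (2) yields
$$\operatorname{MSVE}(f)\le C\big[R(\mu,\Lambda)+\eta^2\big]. \tag{10}$$

The output of Algorithm 2 has score at most $L_\delta(f^*)$, so it satisfies (10). The algorithm does not depend on $\zeta$, and (3) gives
$$R(\mu,\Lambda)\le C\big(1+\log(1/\zeta)\big)\,R(\mu,1+\log|\mathcal F|).$$
Integrating over $\zeta$ proves the first claim.

For the second claim, note that $L_{\delta'}(f)$ is a nonincreasing, right-continuous step function of $\delta'$. On our event the true $\delta$ passes the test, so a smallest passing $\delta'$ exists and $\delta'\le\delta$. The output $f$ then has $L_\delta(f)\le L_{\delta'}(f)\le4B^2\Lambda$, and (10) applies. ∎

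## E. Proof of Theorem 4

### E.1 Hiding the Value of One State

Consider a single state in which every action ends the episode with reward $\pm1$. We suppress the state from the notation.

**Lemma 3.** *There is a constant $c_1\in(0,1/2]$ with the following property. For $k\le K$ and $0\le\varepsilon\le c_1\delta^{k-1}$, there are two priors $\nu_+,\nu_-$ on behavior probabilities and mean rewards $(\pi_b,q)$ such that:*

*(i) Under $\nu_\pm$, condition (1) holds and $\sum_a\pi_e(a)q(a)=\pm\varepsilon$ with probability one.*

*(ii) Let $P_\pm^N$ be the law of $N$ action–reward pairs generated from a single draw of $\nu_\pm$. Then*
$$\mathrm{KL}(P_+^N\|P_-^N)\le\begin{cases}4N\varepsilon^2,&k=1,\\ C\,72^N\varepsilon^2\,\mathbf 1\{N\ge k\},&k\ge2.\end{cases}$$

*Proof.* If $k=1$ or $\varepsilon=0$, take $\pi_b=\pi_0$ and $q\equiv\pm\varepsilon$. The divergence is $N\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4N\varepsilon^2$. Now let $k\ge2$ and $\varepsilon>0$, so that $\delta>0$.

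*Construction.* Label $k$ actions used by $\pi_e$ as $1,\dots,k$. Let $\bar a$ be the $\pi_0$-weighted mean of these labels, and set $z_a=(a-\bar a)/(4k)$. Then $|z_a|\le1/4$, the $z_a$ are at least $1/(4k)$ apart, and $\sum_{a\le k}\pi_0(a)z_a=0$.

Let $t_j=j\delta/(k-1)$ for $j=0,\dots,k-1$. Let $Q$ be the polynomial of degree at most $k-1$ with
$$Q(t_j)=(-1)^j\varepsilon\prod_{a\le k}(1+z_at_j).$$
By Lagrange's formula, its coefficients are at most $C\varepsilon\delta^{-(k-1)}$ in absolute value.

Let $\tilde Q(t)=t^{k-1}Q(1/t)$ be the polynomial with the coefficients reversed, and define
$$\xi_a=\frac{\tilde Q(-z_a)}{\pi_e(a)\prod_{a'\ne a}(z_{a'}-z_a)},$$
where $a,a'\le k$. Lagrange's formula at the nodes $-z_a$ gives $\tilde Q(t)=\sum_a\pi_e(a)\xi_a\prod_{a'\ne a}(t+z_{a'})$. Reversing again gives $Q(t)=\sum_a\pi_e(a)\xi_a\prod_{a'\ne a}(1+z_{a'}t)$. Therefore
$$\sum_{a\le k}\frac{\pi_e(a)\,\xi_a}{1+z_at_j}=(-1)^j\varepsilon,\qquad \bar\xi:=\max_a|\xi_a|\le C\varepsilon\delta^{-(k-1)}. \tag{11}$$
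Choose $c_1$ so that $\bar\xi\le1/4$, and set $z_a=\xi_a=0$ for all other actions.

Under $\nu_\pm$, draw $J\sim\mathrm{Bin}(k-1,1/2)$ and set
$$\pi_b(a)=\pi_0(a)(1+z_at_J),\qquad q(a)=\frac{\pm(-1)^J\xi_a}{1+z_at_J}.$$
Then $\pi_b$ is a distribution satisfying (1), and $|q|\le1/3$. Equation (11) gives (i).

*Divergence.* Given $J$, the pair $(a,r)$ has probability $\frac12\pi_0(a)\,(1+z_at_J\pm(-1)^Jr\xi_a)$. Relative to independent actions from $\pi_0$ and fair rewards, $P_\pm^N$ thus has density
$$\ell_\pm=\mathbf E_J\prod_{i\le N}\big(1+z_{a_i}t_J\pm(-1)^Jr_i\xi_{a_i}\big)\ \ge\ 2^{-N}.$$
It follows that $\ell_+-\ell_-=\mathbf E_J[(-1)^JH(t_J)]$, where
$$H(t)=\prod_{i\le N}(1+z_{a_i}t+r_i\xi_{a_i})-\prod_{i\le N}(1+z_{a_i}t-r_i\xi_{a_i}).$$
Every term that survives the subtraction contains a factor $\xi_{a_i}$. So $H$ has degree at most $N-1$, and the absolute values of its coefficients sum to at most $2[(2+\bar\xi)^N-2^N]\le6^N\bar\xi$.

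The quantity $\mathbf E_J[(-1)^Jt_J^m]$ is a multiple of the $(k-1)$-st finite difference of $t^m$. It vanishes for $m\le k-2$, and its absolute value is at most $\delta^{k-1}$ for $m\ge k-1$. Hence $\ell_+=\ell_-$ when $N<k$. In general, (11) gives
$$|\ell_+-\ell_-|\le6^N\bar\xi\,\delta^{k-1}\le C\,6^N\varepsilon .$$
The KL divergence is at most the $\chi^2$ divergence, which is therefore at most $C\,2^N36^N\varepsilon^2$. ∎

### E.2 Combining the States

*Choice of order.* We first find $k$ and a function $u$, feasible for $R_k(\mu,d)$, with $\sum_s\mu(s)u(s)\ge R(\mu,d)/2$ and $m_k(s)u(s)\le1$ for all $s$. Note that $R_1(\mu,d)=\min\{1,d/n\}$.

- If $R_1\ge R/2$, take $k=1$ and $u\equiv\min\{1,d/n\}$. Then $m_1u\le1$ because $\mu\le1/d$.
- Otherwise, take $k\ge2$ and a $u$ that attains $R$, and set $u$ to zero wherever $\lambda_s>1$. This loses at most $\min\{1,d/n\}<R/2$, and afterwards $m_ku\le1$.

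*The value class.* The weights $m_k(s)u(s)$ lie in $[0,1]$ and sum to at most $d$. Add states to a bin until its weight reaches 1, then start a new bin, and merge a final bin of weight zero into an earlier one if there is one. This partitions $\mathcal S$ into sets $I_1,\dots,I_d$, some possibly empty, each of weight at most 2.

For a constant $c_2\le c_1$, let $\varepsilon_s=c_2\sqrt{u(s)}$ and define
$$x_j(s)=\varepsilon_s\mathbf 1\{s\in I_j\},\qquad\mathcal F=\{\boldsymbol\theta^T\boldsymbol x:\boldsymbol\theta\in\{-1,1\}^d\}.$$

*The prior.* Episodes start from $\mu$ and last one step. Draw $\boldsymbol\theta$ uniformly. Independently for each $s\in I_j$, draw the behavior probabilities and mean rewards from the prior $\nu_{\theta_j}$ of Lemma 3, with $\varepsilon=\varepsilon_s$. Every resulting problem has $Tf=v=\boldsymbol\theta^T\boldsymbol x$ for all $f$, and $d_{\pi_e}=\mu$. So completeness and coverage hold.

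*The risk.* Let $\mathbb P_{\boldsymbol\theta}$ be the law of the batch given $\boldsymbol\theta$. Let $\boldsymbol\theta$ and $\boldsymbol\theta'$ differ only in that $\theta_j=1$ and $\theta_j'=-1$. The states of the batch have the same law under both. Given the states, the data at different states are independent. Hence
$$\mathrm{KL}(\mathbb P_{\boldsymbol\theta}\|\mathbb P_{\boldsymbol\theta'})=\sum_{s\in I_j}\mathbf E\,\mathrm{KL}\big(P_{s,+}^{N_s}\,\|\,P_{s,-}^{N_s}\big).$$
For $k=1$, each term is at most $4\lambda_s\varepsilon_s^2$. For $k\ge2$, only states with $\lambda_s\le1$ contribute, and for these
$$\mathbf E\big[72^{N_s}\mathbf 1\{N_s\ge k\}\big]\le\sum_{N\ge k}\frac{(72\lambda_s)^N}{N!}\le e^{72}\lambda_s^k .$$
In both cases the divergence is at most $Cc_2^2\sum_{s\in I_j}m_k(s)u(s)\le2Cc_2^2$. Choose $c_2$ to make this at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

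For $s\in I_j$, the inequality $(y-\varepsilon_s)^2+(y+\varepsilon_s)^2\ge2\varepsilon_s^2$ now gives
$$\mathbf E_{\boldsymbol\theta}(\hat v(s)-\varepsilon_s)^2+\mathbf E_{\boldsymbol\theta'}(\hat v(s)+\varepsilon_s)^2\ge\varepsilon_s^2 .$$
Average over $\boldsymbol\theta$ and sum against $\mu$. The prior mean of $\mathbf E\operatorname{MSVE}(\hat v)$ is at least $\frac12\sum_s\mu(s)\varepsilon_s^2\ge c_2^2R(\mu,d)/4$. Some problem in the support of the prior has at least this error. ∎

## F. Proof of Theorem 5

Let $b_k=\delta^{2(k-1)}$, and let $\Phi_k$ be the $k$-th term in the definition of $\Phi$. Thus $\Phi_1=\min\{1,d/n\}$.

*Upper bound.* For every $\mu$, the bound $R_k\le b_k$ and (4) give $R_k(\mu,d)\le\Phi_1+\Phi_k$. Hence $R(\mu,d)\le2\Phi$. If $|\mathcal F|\le2^d$, Theorem 3 and (3) give $\mathcal M\le C\Phi$.

For linear features, apply Theorem 3 to the net of Section 2.2. Its logarithmic size is at most $Cd\log(2n)$, and $\eta^2=4/n^2\le4\Phi_1$. The error is therefore at most $C\Phi\log(2n)$.

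*Lower bound.* By Theorem 4, it suffices to find, for each $k$, a distribution $\mu\le1/d$ with $R(\mu,d)\ge\Phi_k/3$.

If $k=1$ or $Sb_k\le d$, then $\Phi_k\le\Phi_1=R_1(\mu,d)$, and the uniform distribution works.

Otherwise let
$$\lambda=\min\big\{(d/(Sb_k))^{1/k},\ n/S\big\}<1 .$$
Give probability $\lambda/n\le1/S$ to each of $\lfloor S/2\rfloor\ge S/3$ states, and spread the remaining mass evenly over the others. Then $\mu\le2/S\le1/d$. Let $u=b_k$ on the first set of states and $u=0$ elsewhere. Since $\sum_sm_k(s)u(s)\le S\lambda^kb_k\le d$, this $u$ is feasible, and
$$R_k(\mu,d)\ge\frac{S\lambda b_k}{3n}=\frac{\Phi_k}3 .$$
Theorem 4 applies to both finite classes and linear features, so this proves both lower bounds. ∎
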